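# Kernelized Elastic Net Regularization: An Elementary Proof of the Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lv, Hang, and Suykens (2016) gave learning rates for kernelized elastic net regularization (KENReg) that concern the estimator itself, with no clipping. Their analysis rests on a five-term error decomposition, local Rademacher complexities, and concentration in Hilbert spaces. This letter makes three contributions. First, we derive their main theorem from three short estimates, whose only probabilistic tools are scalar exponential moments and the union bound. Second, the same proof admits smaller regularization parameters and gives faster rates. Third, we settle an ambiguity in the model assumption. If its weight is held fixed, we obtain the theorem for all stated parameters. If the weight moves with the regularization parameter, the theorem is false in part of the stated range. We determine that part exactly and prove the theorem everywhere else.

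## 1 Introduction

A kernel can be used for regression without being positive definite: its sections at the sample points serve as a dictionary, and the coefficients are penalized. Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mathcal K:\mathcal X\times\mathcal X\to\mathbb R$ be continuous, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$. The aim is to estimate $f_\rho(x)=\mathbb E(y\mid x)$. For $\boldsymbol\alpha\in\mathbb R^m$, put $f_{\boldsymbol\alpha}=\sum_i\alpha_i\mathcal K(\cdot,x_i)$. The KENReg estimator is $f_{\mathbf z}=f_{\boldsymbol\alpha_{\mathbf z}}$, where

$$
\boldsymbol\alpha_{\mathbf z}=\arg\min_{\boldsymbol\alpha\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\big(y_i-f_{\boldsymbol\alpha}(x_i)\big)^2+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2. \tag{1.1}
$$

The kernel need not be symmetric, and the center is always its second argument.

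The penalty is due to Zou and Hastie (2005). De Mol, De Vito, and Rosasco (2009) studied it for a fixed dictionary. Dictionaries that depend on the sample were analyzed by Wu and Zhou (2008) and Shi, Feng, and Zhou (2011), among others. The bounds considered here are theorem 1 of Feng et al. (2016). Later work treats KENReg with Markov samples (Chen, Xu, Zou, Jin, & Xu, 2019) and $\ell^q$ penalties (Shi, Huang, Feng, & Suykens, 2019). We know of no other proof of the 2016 theorem.

**1.1 Objectives of the Letter.** Our first objective is a proof that can be checked without empirical process theory. The only concentration result we quote is Hoeffding's inequality. Our second objective is to identify the parameters for which the theorem is true.

Section 2 states the results, and section 3 contains the entire proof of the bounds. Section 4 shows that their range cannot be enlarged, using an example verified in the appendix. Section 5 concludes.

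## 2 Preliminaries and Main Results on Generalization Bounds

Write $P$ for the marginal of $\rho$ on $\mathcal X$ and $P_m$ for the empirical measure of $x_1,\dots,x_m$. For functions, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(P)$ and $L^2(P)$, while $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ are the empirical norm and inner product.

**2.1 Difficulties in Error Analysis and Proposed Method.** Since $f_{\mathbf z}$ is not clipped, its natural uniform bound is $\|\boldsymbol\alpha_{\mathbf z}\|_1$, which may grow with $m$. Concentration of the excess loss multiplies the whole complexity term by the square of this bound.

We instead bound the error on the sample first, where no uniform bound is needed. We then pass to $L^2(P)$ at a cost of order $\|\boldsymbol\alpha_{\mathbf z}\|_1^2/m$. This is at most $\|\boldsymbol\alpha_{\mathbf z}\|_2^2$, which the ridge penalty already controls.

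**2.2 Assumptions.** The following are the assumptions of Feng et al. (2016). Let

$$
B_1=\Big\{\sum_{i=1}^m\alpha_i\mathcal K(\cdot,u_i):\ \|\boldsymbol\alpha\|_1\le1,\ u_i\in\mathcal X\Big\}.
$$

**Assumption 1 (Capacity).** For some $0<p<2$ and $c_p>0$, and for all $m$ and $\epsilon>0$, the set $B_1$ has an $\epsilon$-net in the supremum norm with at most $\exp(c_p\epsilon^{-p})$ elements.

**Assumption 2 (Boundedness).** $|y|\le1$ and $|\mathcal K|\le1$.

Let $L_{\mathcal K}f=\int\mathcal K(\cdot,u)f(u)\,dP(u)$. With the weighted Banach norms written out, the approximation error of Feng et al. is

$$
\mathcal D_w(\lambda)=\inf_{f\in L^2(P)}\Big\{\|L_{\mathcal K}f-f_\rho\|_2^2+\lambda\|f\|_1^2+\lambda w\|f\|_2^2\Big\}.
$$

It is nondecreasing in $w$, and $\mathcal D_{kw}\le k\mathcal D_w$ for $k\ge1$.

**Assumption 3 (Model).** For some $0<\tau\le1$ and $c_\tau>0$, we have $\mathcal D_w(\lambda)\le c_\tau\lambda^\tau$ for all $\lambda>0$.

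The regularization parameters have the form

$$
\lambda_1=m^{-\beta},\qquad\lambda_2=m\lambda_1^\gamma,\qquad0<\gamma\le2\tau, \tag{2.1}
$$

and Feng et al. set $w=\lambda_2/(m\lambda_1)=\lambda_1^{\gamma-1}$. Assumption 3 can therefore be read in two ways, and we treat both.

- *Fixed weight.* For each $m$, the weight $w=\lambda_2/(m\lambda_1)$ stays fixed while $\lambda$ varies. Their section 3.2 likewise treats $w$ and $\lambda$ as separate variables.
- *Moving weight.* The inequality is assumed along the curve $w=\lambda^{\gamma-1}$.

Both readings give

$$
\mathcal D_{\lambda_2/(m\lambda_1)}(\lambda_1)\le c_\tau\lambda_1^\tau. \tag{2.2}
$$

The first also includes the weight $w=1$, which occurs at $m=1$, and so gives

$$
\mathcal D_1(\lambda_1)\le c_\tau\lambda_1^\tau. \tag{2.3}
$$

Any other single weight $w_0$ would give equation 2.3 up to the constant factor $\max\{1,1/w_0\}$.

**2.3 Generalization Bounds.** The exponent $\beta$ chosen by Feng et al. is

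$$
\beta_0=\begin{cases}\dfrac{2}{3p+2-2p\tau},&\text{if }2-p\ge(3p+2)\tau,\\[2mm]\dfrac{2}{(4+\tau)p+2\tau},&\text{otherwise.}\end{cases}
$$

We allow every $\beta$ with

$$
0<\beta\le\min\{1,\,1/(p+\tau)\}. \tag{2.4}
$$

This range contains $\beta_0$. In the first case $\tau(1+p)\le1$, so $1/\beta_0=1+\frac32p-p\tau$ exceeds both $1$ and $p+\tau$. In the second case $2/\beta_0\ge2(p+\tau)$ and $2/\beta_0\ge p+(3p+2)\tau>2$.

**Theorem 1.** *Let assumptions 1 to 3 hold, with parameters as in equations 2.1 and 2.4. Put $\gamma_*=\tau+(2-\gamma)(\gamma/\tau-1)$. Suppose that one of the following holds:*

*(a) $\beta\gamma\le1$, that is, $\lambda_2\ge1$, under either reading;*

*(b) $\beta\gamma>1$ and the weight is fixed;*

*(c) $\beta\gamma>1$, the weight is moving, and $\beta\gamma_*\le1$.*

*Then for every $0<\delta<1$, with confidence $1-4\delta$,*

$$
\|f_{\mathbf z}-f_\rho\|_2^2\le C\log^2(2/\delta)\,m^{-\Theta},\qquad\Theta=\min\{\beta\tau,\ 1-\beta(\gamma-\tau)\}, \tag{2.5}
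$$

*where $C$ depends only on $p$, $c_p$, and $c_\tau$.*

Taking $\tau=\gamma=1$ in case (a) gives the following.

**Corollary 1.** *Let assumptions 1 to 3 hold with $\tau=w=1$. If $0<\beta\le1/(1+p)$ and $(\lambda_1,\lambda_2)=(m^{-\beta},m^{1-\beta})$, then with confidence $1-4\delta$,*

$$
\|f_{\mathbf z}-f_\rho\|_2^2\le C\log^2(2/\delta)\,m^{-\beta}.
$$

We add three remarks.

- For $\beta=\beta_0$, equation 2.5 is the bound in theorem 1 of Feng et al., with the same estimator, parameters, exponent, and dependence on $\delta$.
- The only case left out is that of a moving weight with $\beta\gamma>1$ and $\beta\gamma_*>1$. There the bound is false (theorem 2).
- The choice $\beta=2/(5p+2)$ in corollary 1 recovers their corollary 1. The choice $\beta=1/(1+p)$ gives a faster rate under the same assumptions.

## 3 Generalization Error Analysis

Throughout this section $t\ge1$, and $\lesssim$ hides constants that depend only on $p$, $c_p$, and $c_\tau$. The analysis follows a single quantity, the penalized error on the sample:

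$$
J(\boldsymbol\alpha)=\|f_{\boldsymbol\alpha}-f_\rho\|_m^2+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2 .
$$

We show that $\boldsymbol\alpha_{\mathbf z}$ nearly minimizes $J$, that $\min J$ is small, and that $J$ controls the generalization error.

We use two scalar facts. The first is Hoeffding's (1963) inequality: if $\varepsilon_i$ are independent and centered, and each takes values in an interval of length 2, then for $\mathbf c\in\mathbb R^m$ and $v>0$,

$$
\mathbb P\Big(\sum_ic_i\varepsilon_i>\sqrt{2v}\,\|\mathbf c\|_2\Big)\le e^{-v}.
$$

The second follows from $e^\xi\le1+\xi+\xi^2$:

$$
\mathbb Ee^\xi\le\exp(\mathbb E\xi+\mathbb E\xi^2)\qquad\text{if }|\xi|\le1. \tag{3.1}
$$

**3.1 Bounding the Noise.** Controlling the noise through the entropy of the convex hull of the dictionary is familiar from the Lasso (van de Geer & Lederer, 2013). Here one net suffices, because the $\ell^1$ penalty absorbs the rounding error.

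**Proposition 1.** *With confidence $1-e^{-t}$,*

$$
J(\boldsymbol\alpha_{\mathbf z})\le3\min J+\frac{16}{m}\big(t+c_p(16/\lambda_1)^p\big).
$$

**Proof.** Let $\varepsilon_i=y_i-f_\rho(x_i)$, so that $|\varepsilon_i|\le2$. Put

$$
\sigma=\min\Big\{2,\sqrt{2\big(t+c_p(16/\lambda_1)^p\big)/m}\Big\},\qquad F(h)=\langle\varepsilon,h\rangle_m-\sigma\|h\|_m .
$$

With confidence $1-e^{-t}$, we have $F\le0$ on a $(\lambda_1/16)$-net of $B_1$. If $\sigma=2$, this is the Cauchy-Schwarz inequality. Otherwise it follows from Hoeffding's inequality, conditionally on the $x_i$, and the union bound.

Since $F$ is 4-Lipschitz in the supremum norm, $F\le\lambda_1/4$ on $B_1$. By homogeneity, $F(f_{\boldsymbol\alpha})\le\lambda_1\|\boldsymbol\alpha\|_1/4$ for all $\boldsymbol\alpha$. Comparing $\boldsymbol\alpha_{\mathbf z}$ with any $\mathbf a\in\mathbb R^m$ in equation 1.1 gives

$$
\begin{aligned}
J(\boldsymbol\alpha_{\mathbf z})-J(\mathbf a)&\le2\langle\varepsilon,f_{\mathbf z}-f_{\mathbf a}\rangle_m\\
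&\le2\sigma\|f_{\mathbf z}-f_{\mathbf a}\|_m+\tfrac12\lambda_1\|\boldsymbol\alpha_{\mathbf z}-\mathbf a\|_1\\
&\le4\sigma^2+\tfrac12J(\boldsymbol\alpha_{\mathbf z})+\tfrac12J(\mathbf a).
\end{aligned}
$$

The last step uses the triangle inequality and $2\sigma u\le2\sigma^2+u^2/2$. Hence $J(\boldsymbol\alpha_{\mathbf z})\le3J(\mathbf a)+8\sigma^2$. ∎

**3.2 Bounding the Approximation Error on the Sample.** Like Feng et al., who follow the stepping-stone method of Wu and Zhou (2008), we replace the integral $L_{\mathcal K}f$ by a sample average. Truncating $f$ first lets us use any $f\in L^2(P)$, so no population minimizer has to be studied.

**Proposition 2.** *For each $f\in L^2(P)$, with confidence $1-2e^{-t}$,*

$$
\min J\lesssim\|L_{\mathcal K}f-f_\rho\|_2^2+\lambda_1\|f\|_1+\frac{\lambda_2+t}{m}\|f\|_2^2+\lambda_1^2+\frac tm .
$$

**Proof.** Put $g=L_{\mathcal K}f$, $T=\|f\|_2\sqrt{m/t}$, $\bar f=f\mathbf 1_{\{|f|\le T\}}$, and $a_i=\bar f(x_i)/m$. Then

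$$
J(\mathbf a)\le2\|f_{\mathbf a}-g\|_m^2+P_m\phi,\qquad\phi=2(g-f_\rho)^2+\lambda_1|\bar f|+\frac{\lambda_2}m\bar f^{\,2}.
$$

Since $|g|\le\|f\|_2$, we have $0\le\phi\le M:=4+4\|f\|_2^2+\lambda_1T+\lambda_2T^2/m$. Equation 3.1 for $\phi/M$ and Markov's inequality give, with confidence $1-e^{-t}$,

$$
P_m\phi\le2P\phi+\frac{Mt}m\le2P\phi+\frac{4t}m+\lambda_1^2+\frac{5t+\lambda_2}m\|f\|_2^2 .
$$

This has the required form.

It remains to bound $\|f_{\mathbf a}-g\|_m$, which vanishes if $T=0$. Otherwise let $W=(m/T)(f_{\mathbf a}-g)$. Fix $j$, condition on $x_j$, and put $\xi_i=\mathcal K(x_j,x_i)\bar f(x_i)/T\in[-1,1]$. For $i\ne j$, these variables are independent, with mean $\mu=L_{\mathcal K}\bar f(x_j)/T$ and second moment at most $t/m$. Moreover,

$$
W(x_j)=\sum_{i\ne j}(\xi_i-\mu)+(\xi_j-\mu)+\frac mTL_{\mathcal K}(\bar f-f)(x_j).
$$

Because $|\bar f-f|\le f^2/T$, the last two terms contribute at most $2+t\le3t$ in absolute value. Equation 3.1 for $\pm\xi_i$ therefore gives $\mathbb E\cosh W(x_j)\le e^{4t}$.

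The function $u\mapsto\cosh\sqrt u$ is convex on $[0,\infty)$, so averaging over $j$ yields $\mathbb E\cosh\|W\|_m\le e^{4t}$. By Markov's inequality, $\|W\|_m\le6t$ except with probability $2e^{-2t}\le e^{-t}$. This says that $\|f_{\mathbf a}-g\|_m^2\le36\,t\|f\|_2^2/m$. ∎

**3.3 Passing from the Sample to the Population.** Up to constants, the next estimate follows from theorem 2.1 of van de Geer (2014), which relies on chaining and on concentration for suprema. We prove it directly by counting the sample points in level sets. Level sets were used for lower bounds on empirical norms by Koltchinskii and Mendelson (2015). The use of one uniform net for each level appears in sampling discretization (Bourgain, Lindenstrauss, & Milman, 1989; Dai, Prymak, Shadrin, Temlyakov, & Tikhonov, 2021).

**Proposition 3.** *With confidence $1-e^{-t}$, for all $\boldsymbol\alpha\in\mathbb R^m$,*

$$
\|f_{\boldsymbol\alpha}-f_\rho\|_2^2\lesssim\|f_{\boldsymbol\alpha}-f_\rho\|_m^2+\frac tm\big(1+\|\boldsymbol\alpha\|_1^2\big).
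$$

**Proof.** The class $G=\{(h-\theta f_\rho)/2:h\in B_1,\ 0\le\theta\le1\}$ does not depend on the sample, and its members are bounded by 1. For $u=2^{-k}$, $k\ge1$, combining a $u$-net of $B_1$ with a grid for $\theta$ gives a $u$-net $G_u$ of $G$ with $\log|G_u|\le c_pu^{-p}+1/u$.

For a fixed set $S$, we have $\mathbb Ee^{-\mathbf 1_S(x)}\le e^{-P(S)/2}$. By Markov's inequality, $P(S)\le2P_m(S)+2v/m$ with confidence $1-e^{-v}$. Apply this to the sets $S=\{|g'|>2u\}$, $g'\in G_u$, with $v=t+k+\log|G_u|$. The total failure probability is at most $\sum_{k\ge1}e^{-t-k}\le e^{-t}$.

If $\|g-g'\|_\infty\le u$, then $\{|g|>3u\}\subset\{|g'|>2u\}\subset\{|g|>u\}$. As $k\le1/u$, it follows that for all $g\in G$ and all these $u$,

$$
P(|g|>3u)\le2P_m(|g|>u)+\frac2m\Big(t+c_pu^{-p}+\frac2u\Big).
$$

Multiply by $u^2$ and sum over $u$. For $0\le b\le1$,

$$
\sum_uu^2\mathbf 1_{\{b>3u\}}\ge\frac{b^2}{36},\qquad\sum_uu^2\mathbf 1_{\{b>u\}}\le\frac{4b^2}3,
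$$

and $\sum_uu^{2-p}$ converges because $p<2$. Thus $\|g\|_2^2\lesssim\|g\|_m^2+t/m$ on $G$. Now take $g=(f_{\boldsymbol\alpha}-f_\rho)/(2\max\{1,\|\boldsymbol\alpha\|_1\})$. ∎

**3.4 Proof of Theorem 1.** We may assume $\delta<1/4$, so that $t=\log(2/\delta)\ge1$. Write $\lambda=\lambda_1\le1$ and $q=t/m$. Equation 2.4 gives $m\lambda\ge1$ and $1/m\le\lambda^{-p}/m\le\lambda^\tau$. Also,

$$
m^{-\Theta}=\lambda^\tau\max\{1,1/\lambda_2\}.
$$

Let $w'=(\lambda_2+t)/(m\lambda)$, and choose $f$ attaining $\mathcal D_{w'}(\lambda)$ to within $\lambda^\tau$. The three propositions hold together with confidence $1-4e^{-t}\ge1-4\delta$. Since $\|f\|_1\le1+\|f\|_1^2$, they give

$$
J(\boldsymbol\alpha_{\mathbf z})\lesssim\mathcal D_{w'}(\lambda)+t\lambda^\tau,\qquad\|f_{\mathbf z}-f_\rho\|_2^2\lesssim J(\boldsymbol\alpha_{\mathbf z})+t\lambda^\tau+q\|\boldsymbol\alpha_{\mathbf z}\|_1^2. \tag{3.2}
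$$

Now $q\|\boldsymbol\alpha_{\mathbf z}\|_1^2\le t\|\boldsymbol\alpha_{\mathbf z}\|_2^2\le tJ(\boldsymbol\alpha_{\mathbf z})/\lambda_2$. So equation 2.5 follows whenever

$$
\mathcal D_{w'}(\lambda)\lesssim t\lambda^\tau. \tag{3.3}
$$

*Case (a).* Here $w'\le2t\lambda_2/(m\lambda)$, so equation 2.2 gives equation 3.3.

*Case (b).* Here $\lambda_2\le1$, so $w'\le2t$, and equation 2.3 gives equation 3.3.

*Case (c).* Here $s=\tau/\gamma\in[1/2,1)$, $q\ge\lambda^\gamma$, and $\lambda w'\le2q$. Assumption 3 at the point $q^{1/\gamma}\ge\lambda$ gives $\mathcal D_{w'}(\lambda)\le2c_\tau q^s$. If $q^s\le t\lambda^\tau$, equation 3.3 holds again.

Otherwise, equation 3.2 and $\|\boldsymbol\alpha_{\mathbf z}\|_1\le J(\boldsymbol\alpha_{\mathbf z})/\lambda$ give

$$
\|f_{\mathbf z}-f_\rho\|_2^2\lesssim q^s+q^{1+2s}\lambda^{-2}.
$$

We check that both terms are at most $t^2m^{-\Theta}=mq^2\lambda^{\tau-\gamma}$. For the first, use $q^{s-1}\le\lambda^{\tau-\gamma}$ and $mq\ge1$. For the second, $q^s>mq\lambda^\tau$ and $1/m\le\lambda^{\gamma_*}$ imply $q^{1-s}<\lambda^{\gamma_*-\tau}$, that is, $q<\lambda^{(2-\gamma)/s}$. Therefore

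$$
q^{2s-1}\le\lambda^{(2-\gamma)(2-1/s)}=\lambda^{2+\tau-\gamma-\gamma_*}\le m\lambda^{2+\tau-\gamma},
$$

as required. ∎

## 4 Sharpness of the Parameter Range

The restriction in case (c) cannot be removed by any proof.

**Theorem 2.** *Let the parameters satisfy equations 2.1 and 2.4, with $\beta\gamma>1$ and $\beta\gamma_*>1$. There exist a compact set $\mathcal X\subset\mathbb R$, a continuous symmetric kernel, and a noiseless distribution that satisfy assumptions 1 to 3 with a moving weight, and for which equation 2.5 holds with no constant independent of $m$ and $\delta$.*

In the example, the sample misses a rare point whose kernel section represents part of $f_\rho$ cheaply. The estimator then puts a large coefficient on another section, which is large at the missed point.

For instance, $(p,\tau,\gamma)=(1/10,3/4,5/4)$ gives $\beta_0=40/43$ and $\Theta=115/215$. Along a sequence of sample sizes, the error in the example is at least $m^{-94/215-o(1)}$ with probability at least $e^{-2}/2$.

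The original argument does not detect this obstruction. Its inequality A.4 is applied with the constant $K=2(R+3)^2$, where $R$ bounds $\|\boldsymbol\alpha_{\mathbf z}\|_1$, but this growing factor is absent from the resulting proposition 4 of Feng et al. Section 3 uses none of their lemmas or propositions.

## 5 Conclusion

The generalization bounds for KENReg follow from three elementary observations:

- One net at scale $\lambda_1$ controls the noise.
- A truncated sample average supplies a good coefficient vector.
- Counting points in level sets transfers the error to $L^2(P)$, at a cost controlled by the penalty.

They prove the theorem of Feng et al. (2016) for all stated parameters when the weight is fixed, and for all parameters at which it is true when the weight moves.

## Appendix: Proof of Theorem 2

Put $s=\tau/\gamma<1$ and $r_0=(1-\beta\tau)/(1-s)>0$. The conditions $\beta\gamma>1$ and $\beta\gamma_*>1$ say that $r_0<1$ and $r_0s<\beta(2-\gamma)$. We can therefore fix $r$ with

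$$
r_0<r\le1,\qquad rs<\beta(2-\gamma). \tag{A.1}
$$

In the numerical example of section 4, take $r=1$.

**A.1 Construction.** Let

$$
m_k=2^{k^2},\qquad q_k=m_k^{-r},\qquad\eta_k=m_k^{-\beta\gamma/2},\qquad b_k=4^{-k}q_k^{s/2}.
$$

Choose $k_0\ge2$ such that $q_k,\eta_k\le2^{-k}$ for all $k\ge k_0$, and let $\mathcal X=\{0\}\cup\{\pm1/k:k\ge k_0\}$. Give mass $2^{-k}$ to $1/k$, mass $q_k$ to $-1/k$, and the remaining mass to $0$. Set

$$
\mathcal K(\tfrac1k,\tfrac1k)=\eta_k,\qquad\mathcal K(\tfrac1k,-\tfrac1k)=\mathcal K(-\tfrac1k,\tfrac1k)=2^{-k},\qquad f_\rho(\tfrac1k)=b_k .
$$

All other values of $\mathcal K$ and $f_\rho$ are zero, and $y=f_\rho(x)$. The kernel is continuous, and assumption 2 holds.

**A.2 Verification of Assumptions 1 and 3.** Each $h\in B_1$ has $h(0)=0$ and $|h(\pm1/k)|\le2^{-k}$. For $\epsilon<1$, it is thus determined to accuracy $\epsilon$ by its rounded values at $O(\log(2/\epsilon))$ points. The logarithm of the covering number is $O(\log^2(2/\epsilon))$, so assumption 1 holds for every $p$.

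Given $\lambda>0$, let $f(-1/k)=2^kb_k/q_k$ when $q_k\ge\lambda^\gamma$, and let $f=0$ elsewhere. Then $L_{\mathcal K}f$ equals $b_k$ at the corresponding points $1/k$ and vanishes elsewhere. Hence

$$
\|L_{\mathcal K}f-f_\rho\|_2^2=\sum_{q_k<\lambda^\gamma}2^{-k}b_k^2\le\lambda^\tau,\qquad\lambda^\gamma\|f\|_2^2=\sum_{q_k\ge\lambda^\gamma}4^{-k}\lambda^\gamma q_k^{s-1}\le\lambda^\tau .
$$

Also $\|f\|_1\le1$, and $f=0$ when $\lambda>1$. So assumption 3 holds with a moving weight and $c_\tau=3$.

**A.3 The Lower Bound.** Let $m=m_k$ with $k$ large, and put $t=mq_k\ge1$. The sample misses $-1/k$ with probability $(1-q_k)^m\ge e^{-2t}$. Conditionally on this, Chebyshev's inequality shows that $\pi=P_m(\{1/k\})$ is at least $2^{-k-1}$ with probability at least $1/2$. Both events therefore occur with probability greater than $4\delta$, where $\delta=e^{-2t}/10$. Note that $\log(2/\delta)\le5t$.

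On these events, the $m\pi$ coefficients attached to $1/k$ decouple from the others in equation 1.1, and they are equal by strict convexity. Since $\lambda_2/m=\eta_k^2$, their sum $R$ minimizes

$$
\pi(b_k-\eta_kR)^2+\lambda_1|R|+\eta_k^2R^2/\pi .
$$

We have $2^k=m^{o(1)}$, so equation A.1 gives $\pi b_k\eta_k\ge m^{-(rs+\beta\gamma)/2-o(1)}\ge\lambda_1$ for large $k$. Consequently,

$$
R=\frac{\pi b_k\eta_k-\lambda_1/2}{(\pi+1/\pi)\eta_k^2}\ge\frac{\pi^2b_k}{4\eta_k}.
$$

At the missed point, $f_{\mathbf z}(-1/k)=2^{-k}R$ and $f_\rho(-1/k)=0$. Thus

$$
\|f_{\mathbf z}-f_\rho\|_2^2\ge q_k4^{-k}R^2\ge m^{\beta\gamma-r-rs-o(1)}.
$$

The right side of equation 2.5 is at most $25C\,m^{1-2r+\beta(\gamma-\tau)}$. The ratio of the lower bound to this quantity is $m^{(1-s)(r-r_0)-o(1)}$, which tends to infinity. ∎
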